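\documentclass[conference,onecolumn]{IEEEtran}

\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\Exp}{\mathbf{E}}
\newcommand{\Pro}{\mathbf{P}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\beps}{\bar\varepsilon}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\WADD}{\mathrm{WADD}}
\newcommand{\algname}{DP-SUM-SHRINK}

\begin{document}

\title{Optimal Sequential Change Detection for a Growing Number of Data Streams with Differential Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A change occurs at an unknown time in an unknown set of $m$ out of $K$ independent data streams. It must be detected by an $\eps$-differentially private rule whose average run length is at least $\gamma$. The existing delay guarantee for this problem grows linearly in $K$ and comes without a lower bound. For identically distributed streams, we determine the minimax delay with its exact leading constant as $\gamma\to\infty$, uniformly over $1\le m\le K\le\exp(\gamma^{o(1)})$ and $\eps\ge\gamma^{-o(1)}$. The log-likelihood ratios may be unbounded. The proposed procedure, \algname, comes within any prescribed factor $1+\delta$ and an additive constant of this delay for all $m$ at once. A consequence is that a fixed privacy budget that slows detection in a single stream is free to first order if and only if $\log\gamma=o(m\log(K/m))$. For heterogeneous streams, we reduce the dependence of the delay bound on $K$ from linear to logarithmic, and we improve its leading constant by a factor of at least two under strong privacy.
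\end{abstract}

\section{Introduction}

A sequential change detector should raise an alarm soon after the distribution of its input changes, and rarely before \cite{Lorden,Pollak}. In health surveillance and network monitoring, the input consists of a large number $K$ of streams, only $m$ of which change, and single observations are sensitive. The alarm time should then be differentially private \cite{DMNS}.

Zhang, Xie and Zhang \cite{ZXZ} proposed DP-SUM-CUSUM for this problem. Suppose that the log-likelihood ratios have oscillation at most $\Delta_{\max}$, and let $I_{\rm tot}$ be the total Kullback--Leibler information of the affected streams. For fixed $K$ and average run length $\gamma\to\infty$, their main result bounds the worst-case average detection delay by
\begin{equation}\label{eq:old}
\frac{(1+o(1))\log\gamma}{\min\{\eps/(2\Delta_{\max}),1\}\,I_{\rm tot}}.
\end{equation}
They give no lower bound. Their false-alarm analysis needs a threshold above $K+1$, so their delay bound always exceeds $K/I_{\rm tot}$. They name sparse changes among many streams as future work.

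We find the optimal delay when $K$, $m$ and $\eps$ may all vary with $\gamma$. Let every stream have pre-change density $f_0$ and post-change density $f_1$. Write $D_{1+s}$ for the R\'enyi divergence of order $1+s$ of $f_1$ from $f_0$, and set
\[
d(\eta)=\min_q\{\KL(q\|f_0)+\eta\,\TV(q,f_1)\}.
\]
Put $b=\log\gamma$, $\beps=\min\{\eps,1\}$, and
\begin{equation}\label{eq:LM}
\theta=\frac bm,\qquad L=\log^+\frac{K\min\{\theta,1\}}{m},\qquad M=\log\frac{\beps}{\theta}.
\end{equation}
Define
\begin{equation}\label{eq:nstar}
n^*=\begin{cases}
\displaystyle\inf_{0<\lambda\le1}\frac{\theta/\lambda+L}{d(\eps/\lambda)}, & M\le0,\\[3mm]
\displaystyle\sup_{0<s\le1}\frac{L-(1/s-1)M}{D_{1+s}}, & M>0.
\end{cases}
\end{equation}
Our main result, Theorem~\ref{thm:main}, states that the minimax delay is $(1+o(1))n^*$ when $n^*\to\infty$, and is bounded when $n^*$ is bounded.

Here $\theta$ is the evidence that each affected stream must supply against a false alarm, and $L$ is the cost of not knowing which streams are affected. Privacy acts on the two differently. Clamping each log-likelihood ratio to a range of length $\eps$ corresponds to $\lambda=1$, and pays for both at the private rate $d(\eps)$. When $L$ is large it is better to clamp less and to scale the result down by $\lambda$. When $M>0$, there are so many affected streams that the detector can rely on those whose evidence is unusually strong.

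Section~\ref{sec:setup} describes the model. Section~\ref{sec:method} presents the procedure and proves its privacy, false-alarm and delay guarantees, including a delay bound for heterogeneous streams. Section~\ref{sec:lower} proves the lower bound. Section~\ref{sec:examples} evaluates \eqref{eq:nstar} in examples, and Section~\ref{sec:conclusion} concludes.

\subsection{Related Work}

Private online change detection was studied in \cite{Cummings,XZ}, using the AboveThreshold mechanism \cite{DR}. The closest work is \cite{ZXZ}, which combines \cite{XZ} with the sum of CUSUM statistics of Mei \cite{Mei}. Clamped likelihood ratios go back to Huber \cite{Huber} and were brought to private testing by Canonne et al.\ \cite{CKMSU}. The quantity $d(\eps)$ appears for Bernoulli bandits in \cite{Azize}. Jacobsen et al.\ \cite{Jacobsen} showed that it is the optimal growth rate of private e-values for two simple hypotheses. The normalized clamp and the duality in Lemma~\ref{lem:clamp}(a) are theirs. Lower bounds by coupling and group privacy appear in \cite{ASZ,CKMSU,Jacobsen}. These works do not treat an unknown subset of many streams.

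Without privacy, sums of soft-thresholded local statistics were proposed in \cite{XS,LZM}, and geometric window lengths in \cite{Lai95}. Chan \cite{Chan} studied Gaussian mean shifts with $m$ and $\log\gamma$ polynomial in $K$. He found the exact constant when the delay is logarithmic in $K$, and the exponent when it is polynomial; see also \cite{GKX}. Our counting statistics follow the idea of higher criticism \cite{DJ}, and non-private detection boundaries for general sparse mixtures are given in \cite{CW,Kotekal}. The case $\eps=\infty$ of \eqref{eq:nstar} recovers Chan's constant. Our contribution is the joint dependence on privacy and sparsity, with a procedure and a lower bound that match throughout.

\section{Problem Setup and Preliminaries}\label{sec:setup}

We use the model of \cite{ZXZ}. The observations $X_t^k$, $k\in[K]$, $t\ge1$, are independent. There are an unknown time $\tau\ge0$ and an unknown nonempty set $A\subseteq[K]$, of size $m$. The density of $X_t^k$ is $f_{1,k}$ if $k\in A$ and $t>\tau$, and $f_{0,k}$ otherwise. The densities are known. We write $\Pro_\tau^A$ for this law, $\Pro_\infty$ for the law with no change, and $\Exp_f$ for expectation under a density $f$.

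\begin{definition}[Sequential $\eps$-DP \cite{ZXZ}]\label{def:dp}
A randomized stopping time $\T$ is $\eps$-DP if $\Pro(\T=t\mid x)\le e^\eps\,\Pro(\T=t\mid x')$ for all $t$ and all $K\times t$ data arrays $x,x'$ that differ in one entry. The value $\eps=\infty$ means no constraint.
\end{definition}

\begin{definition}[Performance]\label{def:delay}
The average run length (ARL) is $\Exp_\infty[\T]$. The worst-case average detection delay is
\[
\WADD^A(\T)=\sup_{\tau\ge0}\operatorname*{ess\,sup}\ \Exp_\tau^A\big[\T-\tau\,\big|\,\{X_t^k\}_{k\in[K],\,t\le\tau},\ \T>\tau\big].
\]
The minimax delay $W_\eps^*$ is the infimum of $\max_{|A|=m}\WADD^A(\T)$ over all $\eps$-DP rules with ARL at least $\gamma$. These rules may depend on $m$.
\end{definition}

\begin{remark}[Conditioning on no earlier alarm]
The delay in \cite{ZXZ} uses $(\T-\tau)^+$ and does not condition on $\T>\tau$. The two definitions agree for nonrandomized rules. Ours is never smaller, so our upper bounds hold for both. The conditioning is needed for a lower bound. Indeed, a rule could stop at time $1$ with probability $1-p$, and otherwise run a private detector with ARL $\gamma/p$. Its unconditioned delay would be at most $1+O(p\log(\gamma/p))$, which tends to $1$ as $p\to0$.
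\end{remark}

Let $\ell_k=\log(f_{1,k}/f_{0,k})$, with $\ell_k=0$ where $f_{0,k}=0$. Let $I_k=\KL(f_{1,k}\|f_{0,k})$ and $v_k=\TV(f_{0,k},f_{1,k})$. We assume that there are fixed constants $v_*>0$ and $B<\infty$ such that, for all $k$,
\begin{equation}\label{eq:assume}
f_{1,k}\ll f_{0,k},\qquad v_k\ge v_*,\qquad \int f_{1,k}^2/f_{0,k}\le B .
\end{equation}
This covers bounded log-likelihood ratios and Gaussian mean shifts. Limits are taken along arbitrary sequences $(\gamma,K,m,\eps)$ such that
\begin{equation}\label{eq:growth}
b=\log\gamma\to\infty,\qquad \log\frac{\log(eK)}{\beps}=o(b).
\end{equation}

We next define the clamped log-likelihood ratio, dropping the index $k$. For $0<\eta<\infty$ let
\[
\psi_\eta=\min\{\max\{\ell,c\},c+\eta\},
\]
where $c\in[-\eta,0]$ is chosen so that $\Exp_{f_0}e^{\psi_\eta}=1$. Such a $c$ exists by continuity, since $\psi_\eta\le0$ at $c=-\eta$ and $\psi_\eta\ge0$ at $c=0$. Put $\psi_\infty=\ell$ and $d(\eta)=\Exp_{f_1}\psi_\eta$, so that $d(\infty)=I$.

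\begin{lemma}[Clamping]\label{lem:clamp}
The following hold for $0<\eta<\infty$, and (c) also holds for $\eta=\infty$.
\begin{itemize}
\item[(a)] $d(\eta)=\min_q\{\KL(q\|f_0)+\eta\TV(q,f_1)\}$. The minimum is attained at $q_\eta=e^{\psi_\eta}f_0\le f_0+f_1$. In particular, $d$ is concave and nondecreasing.
\item[(b)] $\eta v-\eta^2/8\le d(\eta)\le\eta v$ and $I-(1+B)e^{-\eta/2}\le d(\eta)\le I$. If $\ell$ has oscillation at most $\eta$, then $d(\eta)=I$.
\item[(c)] $d(\eta)\ge c_*\min\{\eta,1\}$ and $\Var_{f_1}\psi_\eta\le(1+B)\,d(\eta)^2/c_*^2$, where $c_*=7v_*^2/8$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $q$ be a density and let $\chi$ have oscillation at most $\eta$. The Donsker--Varadhan inequality gives
\begin{equation}\label{eq:dual}
\Exp_{f_1}\chi-\log\Exp_{f_0}e^\chi\le\eta\TV(q,f_1)+\KL(q\|f_0).
\end{equation}
Equality holds for $(\chi,q)=(\psi_\eta,q_\eta)$, because $\psi_\eta=c+\eta$ where $f_1>q_\eta$ and $\psi_\eta=c$ where $f_1<q_\eta$. So $d(\eta)$ is both the minimum of the right side and the maximum of the left side. This proves (a).

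For the upper bounds in (b), take $q=f_0$ and $q=f_1$. For the first lower bound, take $\chi=\eta\mathbf 1\{\ell>0\}$ and use Hoeffding's lemma. For the second, let $\chi$ be $\ell$ clamped to $[-\eta/2,\eta/2]$. Then $\Exp_{f_1}\chi\ge I-Be^{-\eta/2}$ and $\Exp_{f_0}e^\chi\le1+e^{-\eta/2}$. For the last claim, take $\chi=\ell$.

Concavity gives $d(\eta)\ge\min\{\eta,1\}d(1)$, and $d(1)\ge d(v)\ge c_*$. Finally, $|\psi_\eta|\le\min\{\eta,|\ell|\}$ and $\Exp_{f_1}\ell^2\le\Exp_{f_1}(e^\ell+e^{-\ell})\le B+1$. This proves (c).
\end{proof}

We write $\psi_{k,\eta}$ and $d_k$ for stream $k$, and $d_A=\sum_{k\in A}d_k$. The streams are called \emph{identical} if they all have the same fixed pair $(f_0,f_1)$. For this case let
\[
D_{1+s}(q)=\frac1s\log\Exp_q[(q/f_0)^s],\qquad D_{1+s}=D_{1+s}(f_1).
\]
By \eqref{eq:assume}, $D_{1+s}$ is finite, continuous and nondecreasing on $(0,1]$, and it tends to $I$ as $s\downarrow0$.

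For $M\ge0$, denote the supremum in \eqref{eq:nstar} by $\nu(L,M)$. Then $L/D_2\le\nu(L,M)\le\nu(L,0)=L/I$. The numerator in $\nu$ is nondecreasing in $s$, so for every $s_0\in(0,1]$,
\begin{equation}\label{eq:restrict}
\nu(L,M)\le\frac{D_{1+s_0}}{I}\max_{s_0\le s\le1}\frac{L-(1/s-1)M}{D_{1+s}}.
\end{equation}
Consequently, for $0\le M'\le M$,
\begin{equation}\label{eq:shift}
\nu(L,M)\le\nu(L,M')\le\frac{D_{1+s_0}}{I}\Big(\nu(L,M)+\frac{M-M'}{s_0I}\Big).
\end{equation}

\section{Proposed Method: \algname}\label{sec:method}

Fix an accuracy parameter $\delta\in(0,1/8]$ and let $\gamma\ge e$. Put $\eps'=\eps/(1+\delta)$, $w=b^2\log(eK)/\beps$ and $J=1+\lceil\log_{1+\delta}(bK/\beps)\rceil$. The procedure uses the window lengths and scales
\[
\N=\big\{\lceil(1+\delta)^i\rceil:0\le i\le\lceil\log_{1+\delta}w\rceil\big\},\qquad
\Gamma=\{(1+\delta)^{-j}:1\le j\le J\}.
\]
By the choice of $J$,
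\begin{equation}\label{eq:grid}
\Gamma\cap\Big[\frac{x}{(1+\delta)^2},\frac{x}{1+\delta}\Big]\ne\emptyset\quad\text{for all }x\in\Big[\frac{\beps}{bK},1\Big].
\end{equation}

For a window $(t-n,t]$ with $n\in\N$, and a scale $\lambda\in\Gamma$, we form two kinds of local scores.
\begin{itemize}
\item The \emph{soft scores} are $Y^k=\lambda(S^k-a)^+$, where
\[
S^k=\sum_{i=t-n+1}^t\psi_{k,\eps'/\lambda}(X_i^k),\qquad a=\max\Big\{1,\log\frac{2K\lambda^2}{\delta^2b}\Big\}.
\]
\item The \emph{counting scores} are used only when $\lambda\le\eps'$. They are $Y^k=\lambda\mathbf 1\{S^k>a\}$, where now $S^k=\sum_{i=t-n+1}^t\ell_k(X_i^k)$, and $a$ is the smallest number in $[1,\infty)$ with $\lambda^2\sum_k\Pro_\infty(S^k>a)\le\delta b$.
\end{itemize}
Each choice of scale and kind gives a centered statistic
\[
V=\sum_{k=1}^K\big(Y^k-\Exp_\infty Y^k\big).
\]
Let $U_{t,n}$ be the largest of these at most $2J$ statistics.

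A \emph{check} is a pair $(t,n)$ such that $n\in\N$, $t\ge n$ and $\lceil\delta n\rceil$ divides $t$. Each check receives independent asymmetric Laplace noise
\[
Z_{t,n}=E_{t,n}-E'_{t,n}/\kappa,\qquad\kappa=\frac{\delta^2}{2|\N|},
\]
where $E_{t,n}$ and $E'_{t,n}$ are independent standard exponential variables. The check \emph{fires} if
\begin{equation}\label{eq:fire}
U_{t,n}+Z_{t,n}\ge h:=(1+\delta)b+\log(4J|\N|).
\end{equation}
The stopping time $\T_\delta$ is the first time at which a check fires. The threshold is not randomized. The long left tail of the noise hides the checks that do not fire, which leaves nearly the whole privacy budget for the one that does.

\begin{algorithm}[t]
\caption{\algname}\label{alg:main}
\begin{algorithmic}[1]
\Statex \textbf{Input:} ARL target $\gamma$, privacy parameter $\eps$, accuracy $\delta$.
\Statex \textbf{Output:} Stopping time $\T_\delta$.
\State Compute the levels $a$ and the means $\Exp_\infty Y^k$ from the known densities.
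\For{$t=1,2,\dots$}
  \For{each $n\in\N$ such that $(t,n)$ is a check}
    \State Compute $U_{t,n}$ and draw $Z_{t,n}$.
    \State If $U_{t,n}+Z_{t,n}\ge h$, output $\T_\delta=t$ and stop.
  \EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:main} summarizes the procedure. It does not use $m$. There are $O(\delta^{-2})$ checks per time step on average. With running sums and fixed $\delta$, the amortized cost per step is therefore $O(K\log(ebK/\beps))$.

We first establish privacy and false-alarm control. Both results are nonasymptotic.

\begin{theorem}[Sequential $\eps$-DP]\label{thm:dp}
The stopping time $\T_\delta$ is $\eps$-DP.
\end{theorem}

\begin{proof}
Changing one entry moves a soft score by at most $\lambda\cdot\eps'/\lambda=\eps'$, and a counting score by at most $\lambda\le\eps'$. Only one stream is involved, so each $U_{t,n}$ moves by at most $\eps'$. The entry lies in the windows of at most $(1/\delta+1)|\N|\le\delta/\kappa$ checks.

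Conditioning on one of the two exponential variables gives
\begin{equation}\label{eq:noise}
\Pro(Z\ge z)=\Exp\min\{1,e^{-z-E'/\kappa}\},\qquad\Pro(Z<z)=\Exp\min\{1,e^{\kappa(z-E)}\}.
\end{equation}
Hence $\log\Pro(Z\ge z)$ is $1$-Lipschitz in $z$, and $\log\Pro(Z<z)$ is $\kappa$-Lipschitz.

Order the checks lexicographically. Given the data, the $j$th check is the first to fire with probability
\[
\Pro(Z\ge h-U_j)\prod_{i<j}\Pro(Z<h-U_i).
\]
Changing one entry changes the logarithm of this probability by at most $\eps'+(\delta/\kappa)\kappa\eps'=\eps$. Summing over the checks at time $t$ proves the claim.
\end{proof}

\begin{theorem}[ARL of \algname]\label{thm:arl}
We have $\Exp_\infty[\T_\delta]\ge\gamma$.
\end{theorem}

\begin{proof}
Let $G(y)=e^y-1-y$. We claim that both kinds of scores satisfy
\begin{equation}\label{eq:G}
\sum_{k=1}^K\Exp_\infty G(Y^k)\le\delta b.
\end{equation}
For counting scores this follows from $G(\lambda)\le\lambda^2$. For soft scores, $\Exp_\infty e^{S^k}\le1$ gives $\Pro_\infty(S^k>x)\le e^{-x}$. Since $\lambda\le1/(1+\delta)$,
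\[
\Exp_\infty G(Y^k)\le\int_0^\infty\lambda(e^{\lambda y}-1)e^{-a-y}\,dy=\frac{\lambda^2e^{-a}}{1-\lambda}\le\frac{2\lambda^2e^{-a}}{\delta}\le\frac{\delta b}{K}.
\]

By independence, $\log x\le x-1$ and \eqref{eq:G}, we have $\Exp_\infty e^V\le e^{\delta b}$. By \eqref{eq:noise}, $\Pro(Z\ge z)\le e^{-z}$. Under $\Pro_\infty$, a check therefore fires with probability at most $2Je^{\delta b-h}=1/(2\gamma|\N|)$. Thus $\Pro_\infty(\T_\delta\le t)\le t/(2\gamma)$ for all real $t\ge0$, and
\[
\Exp_\infty[\T_\delta]\ge\int_0^{2\gamma}\Big(1-\frac t{2\gamma}\Big)dt=\gamma.\qedhere
\]
\end{proof}

We turn to the delay. In the rest of this section, $C_0$ denotes an absolute constant. The letter $C$ denotes a constant that depends only on $(\delta,v_*,B)$ or, for identical streams, on $(\delta,f_0,f_1)$. Both may change from line to line. ``For large $\gamma$'' refers to a sequence satisfying \eqref{eq:growth}, with $\delta$ fixed, and is uniform in $A$.

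\begin{lemma}[One window suffices]\label{lem:window}
The following holds for large $\gamma$. Let $1\le x\le w$. Suppose that for each $n\in\N$ with $n\ge x$, some statistic $V$ with window length $n$ satisfies
\begin{equation}\label{eq:power}
\Pro_0^A\big(V\ge(1+3\delta)b\big)\ge1-\delta.
\end{equation}
Then $\WADD^A(\T_\delta)\le(1+C_0\delta)x+C_0$.
\end{lemma}

\begin{proof}
By \eqref{eq:growth}, $\log w=o(b)$. Hence $|\N|=o(b)$ and $\log J=o(b)$. For large $\gamma$ we get $h\le(1+2\delta)b$ and $\Pro(Z<-\delta b)\le e^{-\kappa\delta b}\le\delta$.

Choose $n\in\N$ with $x\le n\le(1+\delta)x+1$. A check of length $n$ whose window lies after the change fires with probability at least $1-2\delta$. Divide the times after $\tau$ into blocks of length $n+\lceil\delta n\rceil-1\le(1+\delta)n$. Each block contains the whole window of such a check. These checks are independent of each other, and of the data and noise up to time $\tau$. Therefore $\WADD^A(\T_\delta)\le(1+\delta)n/(1-2\delta)$.
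\end{proof}

\begin{theorem}[WADD for heterogeneous streams]\label{thm:wadd}
Let $L_0=\log^+(K\beps^2/b)$. For large $\gamma$ and every nonempty $A\subseteq[K]$, with $m=|A|$,
\begin{equation}\label{eq:wadd}
\WADD^A(\T_\delta)\le(1+C_0\delta)\inf_{0<\lambda\le1}\frac{b/\lambda+mL_0}{d_A(\eps/\lambda)}+C.
\end{equation}
\end{theorem}

\begin{proof}
Let $F(\lambda)$ be the fraction in \eqref{eq:wadd}. We first restrict the range of $\lambda$. By Lemma~\ref{lem:clamp}, there are $0<\eta_0\le1\le\eta_1<\infty$, depending only on $(\delta,v_*,B)$, such that for all $k$,
\begin{equation}\label{eq:etas}
d_k(\eta_0)\ge\frac{\eta_0v_k}{1+\delta},\qquad d_k(\eta_1)\ge\frac{I_k}{1+\delta}.
\end{equation}
If $\lambda>\eps/\eta_0$, replace it by $\eps/\eta_0$. This does not decrease $d_A(\eps/\lambda)$. It decreases $\lambda d_A(\eps/\lambda)$ by a factor of at most $1+\delta$, because that quantity never exceeds $\eps\sum_{k\in A}v_k$. If $\lambda<\min\{1,\eps/\eta_1\}$, replace it by $\min\{1,\eps/\eta_1\}$. This decreases the numerator of $F$, and it decreases the denominator by a factor of at most $1+\delta$. So there is $\lambda\in(0,1]$ with
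\[
\beps/\eta_1\le\lambda\le\beps/\eta_0,\qquad\eta:=\eps/\lambda\ge\eta_0,\qquad F(\lambda)\le(1+\delta)^2\inf F.
\]

For $b\ge\eta_1$, \eqref{eq:grid} gives $\tilde\lambda\in\Gamma$ between $\lambda/(1+\delta)^2$ and $\lambda/(1+\delta)$. Consider the soft scores at scale $\tilde\lambda$. Their clamping range is $\tilde\eta=\eps'/\tilde\lambda\ge\eta$, and their level satisfies $a\le L_0+C$.

For $k\in A$, the bound $\Exp_\infty(S^k-a)^+\le e^{-a}\le1$ gives
\[
Y^k-\Exp_\infty Y^k\ge\tilde\lambda(S^k-a-1).
\]
Under $\Pro_0^A$, the sum $\sum_{k\in A}S^k$ has mean $nd_A(\tilde\eta)$. By Lemma~\ref{lem:clamp}(c), its variance is at most $Cn\,d_A(\tilde\eta)^2$. By Chebyshev's inequality, for $n\ge C$ it is at least $(1-\delta)nd_A(\eta)$ with probability at least $1-\delta/2$.

The streams outside $A$ contribute to $V$ a term of mean zero. Its variance is at most $2\delta b$, by \eqref{eq:G} and $y^2\le2G(y)$ for $y\ge0$. This term is below $-\delta b$ with probability at most $2/(\delta b)\le\delta/2$.

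Thus, with probability at least $1-\delta$,
\[
V\ge\tilde\lambda\big[(1-\delta)nd_A(\eta)-m(L_0+C)\big]-\delta b.
\]
Since $d_A(\eta)\ge mc_*\eta_0$, condition \eqref{eq:power} holds for all
\[
n\ge x:=\frac{(1+4\delta)(1+\delta)^2}{1-\delta}F(\lambda)+C.
\]
Finally, $x\le C(b/\beps+\log K)\le w$ for large $\gamma$, so Lemma~\ref{lem:window} applies.
\end{proof}

Taking $\lambda=1$ in \eqref{eq:wadd} gives
\[
\WADD^A(\T_\delta)\le(1+C_0\delta)\frac{\log\gamma+m\log K}{d_A(\eps)}+C .
\]
For fixed $m$ this is logarithmic in $K$, whereas the bound of \cite{ZXZ} is at least linear. For bounded log-likelihood ratios, concavity and Lemma~\ref{lem:clamp}(b) give $d_A(\eps)\ge\min\{\eps/\Delta_{\max},1\}I_{\rm tot}$. So for fixed $K$, with $\delta\to0$ slowly, the constant in \eqref{eq:old} is strictly improved whenever $\eps<2\Delta_{\max}$. It is at least halved whenever $\eps\le\Delta_{\max}$.

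The counting scores give a further gain when many streams are affected.

\begin{theorem}[WADD for identical streams]\label{thm:upper}
Let the streams be identical. For large $\gamma$, every $m\in[K]$ and every $A$ of size $m$,
\[
\WADD^A(\T_\delta)\le(1+C_0\delta)\,n^*+C.
\]
\end{theorem}

\begin{proof}
If $M\le0$, then $\beps^2\le\theta\min\{\theta,1\}$. So $L_0\le L$, and Theorem~\ref{thm:wadd} gives the claim.

Now let $M>0$, so that $\theta<\beps\le1$. Applying \eqref{eq:shift} with $D_{1+s_0}\le(1+\delta)I$ gives
\begin{equation}\label{eq:nuprime}
\nu':=\nu\big(L,(M-4)^+\big)\le(1+\delta)n^*+C.
\end{equation}
If $M\le4$, then $L_0\le L+8$ and $\nu'=L/I$. With $\eta_1$ from \eqref{eq:etas}, we have $F(\beps/\eta_1)\le(1+\delta)(\eta_1+L+8)/I$. Theorem~\ref{thm:wadd} and \eqref{eq:nuprime} again give the claim.

It remains to treat $M>4$. We verify \eqref{eq:power} for $n\ge x:=(1+\delta)\nu'+C$. This suffices by Lemma~\ref{lem:window} and \eqref{eq:nuprime}, because $x\le C\log(eK)\le w$ for large $\gamma$. For such $n$ we have $n-\nu'\ge\delta n/2$, so the definition of $\nu'$ gives
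\begin{equation}\label{eq:slack}
nD_{1+s}+(1/s-1)(M-4)\ge L+\delta In/2\qquad\text{for all }s\in(0,1].
\end{equation}

First, we find a suitable level. Let $S$ be the unclamped window sum of an affected stream, and let $p(u)=\Pro_0^A(S>u)$. We claim that there is $u\ge1$ with
\begin{equation}\label{eq:level}
p(u)\ge16e^{-M},\qquad e^up(u)\ge256e^L/\delta.
\end{equation}
The function $\Lambda(s)=\log\Exp_{f_1}e^{s\ell}$ is finite and convex on $[-1,1]$ and smooth in the interior. It satisfies $\Lambda'(0)=I$, and $\Lambda(s)=sD_{1+s}$ for $s>0$. Fix $s_1\in(0,1)$ with $\Lambda(s_1)\ge D_2-\delta I/4$. Let $\sigma^2=1+\max_{[0,s_1]}\Lambda''$ and $R(s)=s\Lambda'(s)-\Lambda(s)$. Let $s$ be the largest point of $[0,s_1]$ such that
\begin{equation}\label{eq:choose}
nR(s)+2s\sigma\sqrt n\le M-4.
\end{equation}
Then $s>0$ by continuity. Put $u=n\Lambda'(s)-2\sigma\sqrt n$. Since $\Lambda'(s)\ge I$, we have $u\ge1$ for $n\ge C$.

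When the observations have the tilted density $f_1e^{s\ell-\Lambda(s)}$, the event $|S-n\Lambda'(s)|<2\sigma\sqrt n$ has probability at least $3/4$. Changing the measure back gives
\[
p(u)\ge\tfrac34\exp\{-nR(s)-2s\sigma\sqrt n\}\ge\tfrac34e^{4-M}\ge16e^{-M}.
\]
It also gives
\[
u+\log p(u)\ge n[\Lambda'(s)-R(s)]-4\sigma\sqrt n-1.
\]
If $s=s_1$, then $\Lambda'(s)-R(s)=(1-s)\Lambda'(s)+\Lambda(s)\ge D_2-\delta I/4$, and we use \eqref{eq:slack} at the point $1$. If $s<s_1$, then \eqref{eq:choose} is an equality, so
\[
n[\Lambda'(s)-R(s)]=nD_{1+s}+(1/s-1)(M-4)-2(1-s)\sigma\sqrt n,
\]
and we use \eqref{eq:slack} at the point $s$. In both cases $u+\log p(u)\ge L+\delta In/4-6\sigma\sqrt n-1$. This proves \eqref{eq:level} for $n\ge C$.

Second, we choose the scale. By \eqref{eq:level}, $1/K\le16\theta/p(u)\le\beps$. So \eqref{eq:grid} gives $\lambda\in\Gamma$ with $\lambda\le\eps'$ and $8\theta/p(u)\le\lambda\le16\theta/p(u)$. Since $\Pro_\infty(S>u)\le e^{-u}p(u)$ and $K\theta^2\le be^L$,
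\[
\lambda^2K\,\Pro_\infty(S>u)\le\frac{256\,K\theta^2}{e^up(u)}\le\delta b.
\]
The level $a$ of the counting scores at this scale therefore satisfies $1\le a\le u$.

Finally, $\Pro_\infty(S>a)\le p(a)/e$. Under $\Pro_0^A$, the counting statistic $V$ thus has mean $\mu_V\ge\lambda mp(a)/2\ge4b$. Its variance is at most $\delta b+\lambda^2mp(a)\le3\mu_V$. Chebyshev's inequality gives $\Pro_0^A(V<2b)\le12/\mu_V\le3/b$, which implies \eqref{eq:power} for large $\gamma$.
\end{proof}

\section{A Matching Lower Bound}\label{sec:lower}

We first reduce detection to testing on one window, as in Lai \cite{Lai98}. Call a function $\phi$ from $K\times n$ arrays to $[0,1]$ a \emph{private test} if $\phi(x)\le e^\eps\phi(x')$ whenever $x$ and $x'$ differ in one entry.

\begin{lemma}[From detectors to tests]\label{lem:reduce}
Let $\T$ be $\eps$-DP with ARL at least $\gamma$. For each $n\ge1$ there is a private test $\phi$ such that $\Exp_\infty\phi\le2n/\gamma$ and $\Exp_0^A\phi\ge1-\WADD^A(\T)/n$ for all $A$.
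\end{lemma}

\begin{proof}
There is a multiple $\tau$ of $n$ with $\Pro_\infty(\T>\tau)>0$ and $\Pro_\infty(\T\le\tau+n\mid\T>\tau)\le2n/\gamma$. Otherwise, comparison with a geometric variable would give $\Exp_\infty[\T]\le\gamma/2$. Define
\[
\phi(x)=\frac{\Pro(\tau<\T\le\tau+n\mid\text{the data in }(\tau,\tau+n]\text{ equal }x)}{\Pro_\infty(\T>\tau)},
\]
where the first $\tau$ columns are integrated under the pre-change law. The denominator does not depend on $x$, so $\phi$ is a private test by Definition~\ref{def:dp}. The choice of $\tau$ gives $\Exp_\infty\phi\le2n/\gamma$. Also $\Exp_0^A\phi=\Pro_\tau^A(\T-\tau\le n\mid\T>\tau)$, and Markov's inequality completes the proof.
\end{proof}

The next lemma is the main step. It disguises a change in three ways. Entries of the affected streams are edited so that they follow an intermediate density $q$. Streams that remain conspicuous are replaced entirely. The other affected streams are hidden among the unaffected ones. We use the convention $\infty\cdot0=0$.

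\begin{lemma}[Hiding a sparse change]\label{lem:hide}
Let the streams be identical, and let $\phi$ be a private test with $\Exp_0^A\phi\ge\alpha>0$ for all $|A|=m$. Let $q\ll f_0$ be a density, $v_q=\TV(q,f_1)$, $s\in(0,1]$ and $y\ge0$. Then
\begin{equation}\label{eq:hide}
-\log\Exp_\infty\phi\le m(\eps nv_q+y)+\frac4\alpha\big(\eps\sqrt{mnv_q}+\rho\big)+\log\frac8{\alpha^2},
\end{equation}
where
\[
\rho=\frac{2mn}{s}\,\beps^{\,1-s}\Big(\frac mK\Big)^s\exp\{s(nD_{1+s}(q)-y)\}.
\]
For $q=f_0$, \eqref{eq:hide} also holds with $y=\rho=0$.
\end{lemma}

\begin{proof}
Form $m$ disjoint groups $G_1,\dots,G_m$ of $g=\lfloor K/m\rfloor\ge K/(2m)$ streams each. Let $A$ contain one independently and uniformly chosen stream from each group. Draw a $K\times n$ array $X$ from $\Pro_0^A$.

Apply a maximal coupling of $f_1$ and $q$ independently to each entry of the affected rows. This gives independent rows $\xi_1,\dots,\xi_m$ with density $q^{\otimes n}$. The number $N$ of altered entries is binomial with parameters $mn$ and $v_q$. Let $r=q^{\otimes n}/f_0^{\otimes n}$, and call a row $\xi$ \emph{conspicuous} if $\log(1+r(\xi)/g)>\eps n$. Replace each conspicuous $\xi_j$ by a fresh sample from $f_0^{\otimes n}$. Let $X'$ be the resulting array, and let $H$ be the number of entries in which $X$ and $X'$ differ.

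Relative to $f_0^{\otimes n}$, each affected row of $X'$ has density $u=r\mathbf 1\{\text{not conspicuous}\}+\pi$, where $\pi\le1$ is the probability that $\xi_1$ is conspicuous. So the density of $X'$ relative to $\Pro_\infty$ is
\[
\mathcal L(x)=\prod_{j=1}^m\frac1g\sum_{k\in G_j}u(x^k),
\]
where $x^k$ is the $k$th row of $x$. A change of measure and the privacy of $\phi$ give
\begin{equation}\label{eq:com}
\Exp_\infty\phi\ge\Exp\big[\phi(X')/\mathcal L(X')\big]\ge\Exp\big[\phi(X)e^{-\eps H}/\mathcal L(X')\big].
\end{equation}

Given $A$ and $\xi_1,\dots,\xi_m$, the unaffected rows and the fresh rows are independent with density $f_0^{\otimes n}$. Under this density $u$ has mean one. Hence
\[
\Exp[\mathcal L(X')\mid A,\xi_1,\dots,\xi_m]\le\bar{\mathcal L}:=\prod_{j:\ \xi_j\text{ not conspicuous}}\big(1+r(\xi_j)/g\big).
\]
Each replaced row adds at most $n$ to $H$, so
\[
\eps H+\log\bar{\mathcal L}\le\eps N+\sum_{j=1}^m\min\{\eps n,\log(1+r(\xi_j)/g)\}.
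\]
For $z\ge0$ we have
\[
\min\{\eps n,\log(1+z)\}\le y+\min\{\eps n,\log(1+ze^{-y})\}\le y+\frac ns\,\beps^{\,1-s}(ze^{-y})^s.
\]
The last step uses $\log(1+z)\le z^s/s$ if $\eps\ge1$, and $\min\{\eps n,z\}\le(\eps n)^{1-s}z^s$ if $\eps<1$.

Now $\Exp[r(\xi_j)^s]=e^{nsD_{1+s}(q)}$, $g^{-s}\le2(m/K)^s$ and $\Exp|N-mnv_q|\le\sqrt{mnv_q}$. Therefore
\[
\eps H+\log\bar{\mathcal L}\le m(\eps nv_q+y)+\Xi,\qquad\text{where }\Xi\ge0\text{ and }\Exp\,\Xi\le\eps\sqrt{mnv_q}+\rho.
\]
By Markov's inequality, $\mathcal L(X')\le4\bar{\mathcal L}/\alpha$ and $\Xi\le4\Exp\,\Xi/\alpha$ both hold outside an event of probability at most $\alpha/2$. Since $\Exp\phi(X)\ge\alpha$ and $\phi\le1$, \eqref{eq:com} yields
\[
\Exp_\infty\phi\ge\frac\alpha2\cdot\frac\alpha4\exp\{-m(\eps nv_q+y)-4\Exp\,\Xi/\alpha\}.
\]
This proves \eqref{eq:hide}. If $q=f_0$, omit the replacement step. Then $\mathcal L=1$ and $H=N$, and the same argument gives the last claim.
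\end{proof}

\begin{theorem}[Minimax delay]\label{thm:main}
Let the streams be identical and satisfy \eqref{eq:assume}. Consider any sequence with $1\le m\le K$ and $\eps\in(0,\infty]$ that satisfies \eqref{eq:growth}, and define $n^*$ by \eqref{eq:nstar}. If $n^*\to\infty$, then
\[
W_\eps^*=(1+o(1))\,n^*.
\]
If $n^*$ is bounded, then so is $W_\eps^*$.
\end{theorem}

\begin{proof}
The upper bounds follow from Theorems~\ref{thm:dp}, \ref{thm:arl} and~\ref{thm:upper}, since $\delta$ is arbitrary.

Suppose that $n^*\to\infty$ and that the lower bound fails. Then for some $\alpha\in(0,1/4)$, along a subsequence, there are $\eps$-DP rules with ARL at least $\gamma$ and $\max_{|A|=m}\WADD^A\le(1-2\alpha)n^*$. Let $n=\lfloor(1-\alpha)n^*\rfloor$. We have $n^*=O((b+\log K)/\beps)$, so $\log n=o(b)$. For large $\gamma$, Lemma~\ref{lem:reduce} gives a private test with
\[
\min_{|A|=m}\Exp_0^A\phi\ge\alpha,\qquad-\log\Exp_\infty\phi\ge(1-o(1))b.
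\]
This contradicts Lemma~\ref{lem:hide} once we choose $q$, $s$ and $y$ such that
\begin{equation}\label{eq:goal}
\eps nv_q+y\le(1-\alpha/4)\theta,\qquad\eps\sqrt{mnv_q}=o(b),\qquad\rho=o(b).
\end{equation}

In each case below, either $q=f_1$ or $\eps$ is bounded. In the first situation $v_q=0$. In the second, the first condition in \eqref{eq:goal} gives $\eps\sqrt{mnv_q}\le\sqrt{\eps b}$. So the second condition needs no further attention. For the third, note that $\beps=\theta e^M$, and that $m/K\le\theta e^{-L}$ whenever $L>0$ or $\theta\ge1$. In that event,
\begin{equation}\label{eq:rho}
\frac\rho b\le\frac{2n}{s}\exp\big\{s\big(nD_{1+s}(q)-y-L\big)+(1-s)M\big\}.
\end{equation}
Passing to a further subsequence, we may assume that one of three cases holds throughout.

\emph{Case 1: $M>0$.} Here $L\ge In^*>0$. Take $q=f_1$ and $y=0$. Fix $s_0$ with $I/D_{1+s_0}\ge1-\alpha/2$. By \eqref{eq:restrict}, there is $s\in[s_0,1]$ with
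\[
L-(1/s-1)M\ge(1-\alpha/2)n^*D_{1+s}.
\]
Then \eqref{eq:rho} gives $\rho/b\le(2n/s_0)e^{-s_0\alpha In/2}\to0$, and \eqref{eq:goal} holds.

\emph{Case 2: $M\le0$ and $\theta+L=o(n^*)$.} Taking $\lambda=1$ in \eqref{eq:nstar} shows that $d(\eps)\to0$, so $\eps\to0$. For fixed $\eta>0$, we may therefore take $\lambda=\eps/\eta$. This gives
\[
n^*\le\frac{\theta\eta}{\eps\,d(\eta)}+o(n^*).
\]
By Lemma~\ref{lem:clamp}(b), $d(\eta)/\eta\to v=\TV(f_0,f_1)$ as $\eta\to0$. Hence $\limsup\eps n^*v/\theta\le1$. So \eqref{eq:goal} holds with $q=f_0$ and $y=\rho=0$.

\emph{Case 3: $M\le0$ and $\theta+L\ge c_1n^*$ for a constant $c_1>0$.} Let $\mathcal Q$ be the convex set of densities $q\le f_0+f_1$. Write $I_q=\KL(q\|f_0)$, which is finite on $\mathcal Q$. We first find $q\in\mathcal Q$ and $x\ge0$ with
\begin{equation}\label{eq:q}
n^*I_q\le L+x+o(n^*),\qquad x+\eps n^*v_q\le(1+\alpha/4)\theta.
\end{equation}
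We may assume that $\eps\to\infty$ (allowing $\eps=\infty$) or that $\eps$ is bounded. If $\eps\to\infty$, take $q=f_1$ and $x=\theta$. Then \eqref{eq:q} follows from $n^*d(\eps)\le\theta+L$ and $d(\eps)\to I$.

If $\eps$ is bounded, consider
\[
\Psi(\lambda,q)=\lambda(n^*I_q-L)+\eps n^*v_q,\qquad\lambda\in[0,1],\ q\in\mathcal Q.
\]
For $\lambda>0$, Lemma~\ref{lem:clamp}(a) and \eqref{eq:nstar} give
\[
\inf_{q\in\mathcal Q}\Psi(\lambda,q)=\lambda\big(n^*d(\eps/\lambda)-L\big)\le\theta.
\]
For $\lambda=0$ the infimum is $0$. The function $\Psi$ is real-valued, convex in $q$, and continuous and concave in $\lambda$ on a compact interval. Under these conditions, Fan's minimax theorem \cite{Fan} states that $\inf_q\max_\lambda\Psi=\max_\lambda\inf_q\Psi$. Thus
\[
\inf_{q\in\mathcal Q}\big\{(n^*I_q-L)^++\eps n^*v_q\big\}\le\theta.
\]
A near-minimizer $q$ satisfies \eqref{eq:q} with $x=(n^*I_q-L)^+$.

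Now put $y=(1-\alpha)x+\alpha\theta/2$. By \eqref{eq:q},
\begin{align*}
\eps nv_q+y&\le(1-\alpha)(1+\alpha/4)\theta+\alpha\theta/2\le(1-\alpha/4)\theta,\\
nI_q-y-L&\le-\alpha L-\alpha\theta/2+o(n)\le-\alpha c_1n/2+o(n).
\end{align*}

It remains to compare $D_{1+s}(q)$ with $I_q$, uniformly over $\mathcal Q$. Let $\chi=\log(q/f_0)$. Then $\Exp_qe^{|\chi|}\le\int q^2/f_0+1\le B+4$. For $s\le1/2$, Taylor's theorem and $\chi^2\le8e^{|\chi|/2}$ give $e^{s\chi}\le1+s\chi+4s^2e^{|\chi|}$. Hence $D_{1+s}(q)\le I_q+4s(B+4)$.

Fix $s\in(0,1/2]$ with $4s(B+4)\le\alpha c_1/4$. Since $\theta+L\to\infty$, \eqref{eq:rho} applies. As $M\le0$, it gives $\rho/b\le(2n/s)e^{-s\alpha c_1n/4+o(n)}\to0$. So \eqref{eq:goal} holds in this case too.
\end{proof}

\begin{remark}[A fixed number of heterogeneous streams]\label{rem:fixed}
Fix $K$, $A$, $\eps<\infty$ and the densities, as in \cite{ZXZ}. The constant $1/d_A(\eps)$ from Theorem~\ref{thm:wadd} cannot be improved, even if $A$ is known. Suppose that $\WADD^A\le(1-2\alpha)b/d_A(\eps)$, and apply Lemma~\ref{lem:reduce} with $n=\lfloor(1-\alpha)b/d_A(\eps)\rfloor$. Couple each entry of each stream $k\in A$ maximally to the density $e^{\psi_{k,\eps}}f_{0,k}$. Let $\mathcal L$ be the density of the edited array $X'$ relative to $\Pro_\infty$. By Lemma~\ref{lem:clamp}(a) and the law of large numbers, $(\eps H+\log\mathcal L(X'))/n\to d_A(\eps)$ in probability. Then \eqref{eq:com} gives $2n/\gamma\ge(\alpha/2)e^{-(1-\alpha/2)b}$ for large $\gamma$, a contradiction.
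\end{remark}

\section{Examples}\label{sec:examples}

The results in this section are analytical consequences of Theorem~\ref{thm:main}. We report no simulations.

\subsection{A Fixed Privacy Budget}

If $d(\eps)<I$, privacy multiplies the delay in a single stream by $I/d(\eps)>1$. With many streams, this cost can disappear.

\begin{corollary}[When privacy is free]\label{cor:free}
In the setting of Theorem~\ref{thm:main}, fix $\eps$ with $d(\eps)<I$, and suppose that $\theta+L\to\infty$. Then $W_\eps^*/W_\infty^*\to1$ if and only if $\log\gamma=o(m\log(K/m))$.
\end{corollary}

\begin{proof}
Write $n_\eps^*$ and $n_\infty^*$ for the two values of \eqref{eq:nstar}. Both are at least $L/D_2$, and at least $\theta/I$ if $\theta\ge1$. So both diverge, and it suffices to compare them. Since $\theta+L\to\infty$, the stated condition is equivalent to $\theta=o(L)$.

Suppose that $\theta=o(L)$. If $\theta<\beps$, the two values of $M$ are positive and differ by a constant, so $n_\eps^*\sim n_\infty^*$ by \eqref{eq:shift}. If $\theta\ge\beps$, taking $\lambda$ small and fixed shows that $n_\eps^*\sim L/I$. Also $n_\infty^*\sim L/I$, directly if $\theta\ge1$ and by \eqref{eq:shift} otherwise.

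Suppose instead that $\theta\ge cL$ along a subsequence, with $c>0$. There $\theta\to\infty$ and $n_\infty^*=(\theta+L)/I$. By continuity, choose $\lambda_0<1$ with $d(\eps/\lambda_0)<I$. Treating $\lambda\ge\lambda_0$ and $\lambda<\lambda_0$ separately gives
\[
\frac{n_\eps^*}{n_\infty^*}\ge\min\Big\{\frac{I}{d(\eps/\lambda_0)},\ 1+\frac{c\,(1/\lambda_0-1)}{1+c}\Big\}>1.\qedhere
\]
\end{proof}

For instance, let $m=1$ and $\log\gamma=o(\log K)$. The optimal private delay is then $(1+o(1))(\log K)/I$. The choice $\lambda=1$ gives only $(1+o(1))(\log K)/d(\eps)$. The ratio of these is at least $I/(\eps v)$, which is arbitrarily large for small $\eps$.

\subsection{Gaussian Mean Shift}

Let $f_0$ and $f_1$ be the $N(0,1)$ and $N(\mu,1)$ densities, so that $D_{1+s}=(1+s)\mu^2/2$. Let $m\sim K^{1-\beta}$, $\log\gamma\sim K^\zeta$ and $\eps=K^{-\omega}$, where $0<\beta<1$, $\zeta>0$ and $\omega\ge0$. Put
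\[
z=2\beta+\zeta-1,\qquad x=1-\beta-\zeta-\omega.
\]
Then $M=x\log K+o(1)$, and $L=z^+\log K+o(1)$ when $x>0$. For $x,z>0$, the function $(z-(1/s-1)x)/(1+s)$ is maximized on $(0,1]$ at $s=\min\{1,\sqrt x/(\sqrt{z+2x}-\sqrt x)\}$. For $x<0$ we have $L=o(\theta/\eps)$, and Lemma~\ref{lem:clamp} gives $n^*\sim\theta/d(\eps)$. Theorem~\ref{thm:main} therefore yields
\[
W_\eps^*=\begin{cases}
O(1), & x>0,\ z\le0,\\
(1+o(1))\,\mu^{-2}z\log K, & 0<z\le2x,\\
(1+o(1))\,2\mu^{-2}\big(\sqrt{z+2x}-\sqrt x\big)^2\log K, & 0<2x<z,\\
(1+o(1))\,(\log\gamma)/(m\,d(\eps)), & x<0.
\end{cases}
\]
For $\omega=0$, the second and third lines are the non-private constants of Chan \cite{Chan}. The value on the second line does not involve $\omega$. In that region, even a polynomially small privacy budget costs nothing to first order. On the third line the constant increases with $\omega$, and on the fourth the delay is polynomial in $K$.

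\section{Conclusion}\label{sec:conclusion}

We determined the first-order minimax delay of private change detection in identical streams, jointly in the number of streams, the sparsity, the false-alarm level and the privacy budget. \algname{} approaches this delay without knowing the sparsity, and it improves the guarantee of \cite{ZXZ} for heterogeneous streams as well. For heterogeneous streams we proved optimality only for fixed $K$. The exact constant for a growing number of heterogeneous streams, and for signals that weaken as $K$ grows, is not settled here.

\begin{thebibliography}{99}

\bibitem{Lorden} G. Lorden, ``Procedures for reacting to a change in distribution,'' \emph{Ann. Math. Statist.}, vol. 42, 1971.

\bibitem{Pollak} M. Pollak, ``Optimal detection of a change in distribution,'' \emph{Ann. Statist.}, vol. 13, 1985.

\bibitem{DMNS} C. Dwork, F. McSherry, K. Nissim, and A. Smith, ``Calibrating noise to sensitivity in private data analysis,'' in \emph{Proc. TCC}, 2006.

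\bibitem{ZXZ} L. Zhang, L. Xie, and R. Zhang, ``Sequential change detection for multiple data streams with differential privacy,'' arXiv:2604.13274, 2026.

\bibitem{Cummings} R. Cummings, S. Krehbiel, Y. Mei, R. Tuo, and W. Zhang, ``Differentially private change-point detection,'' in \emph{Proc. NeurIPS}, 2018.

\bibitem{XZ} L. Xie and R. Zhang, ``Sequential change detection with differential privacy,'' arXiv:2509.02768, 2025.

\bibitem{DR} C. Dwork and A. Roth, ``The algorithmic foundations of differential privacy,'' \emph{Found. Trends Theor. Comput. Sci.}, vol. 9, 2014.

\bibitem{Mei} Y. Mei, ``Efficient scalable schemes for monitoring a large number of data streams,'' \emph{Biometrika}, vol. 97, 2010.

\bibitem{Huber} P. J. Huber, ``A robust version of the probability ratio test,'' \emph{Ann. Math. Statist.}, vol. 36, 1965.

\bibitem{CKMSU} C. L. Canonne, G. Kamath, A. McMillan, A. Smith, and J. Ullman, ``The structure of optimal private tests for simple hypotheses,'' in \emph{Proc. STOC}, 2019.

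\bibitem{Azize} A. Azize, Y. Wu, J. Honda, F. Orabona, S. Ito, and D. Basu, ``Optimal regret of Bernoulli bandits under global differential privacy,'' arXiv:2505.05613, 2025.

\bibitem{Jacobsen} B. Jacobsen, T. Gonzalez, G. Brown, K. Fawaz, and A. Ramdas, ``Optimal rates for differentially private hypothesis testing with e-values,'' arXiv:2605.28952, 2026.

\bibitem{ASZ} J. Acharya, Z. Sun, and H. Zhang, ``Differentially private testing of identity and closeness of discrete distributions,'' in \emph{Proc. NeurIPS}, 2018.

\bibitem{XS} Y. Xie and D. Siegmund, ``Sequential multi-sensor change-point detection,'' \emph{Ann. Statist.}, vol. 41, 2013.

\bibitem{LZM} K. Liu, R. Zhang, and Y. Mei, ``Scalable sum-shrinkage schemes for distributed monitoring large-scale data streams,'' \emph{Statistica Sinica}, vol. 29, 2019.

\bibitem{Lai95} T. L. Lai, ``Sequential changepoint detection in quality control and dynamical systems,'' \emph{J. Roy. Statist. Soc. B}, vol. 57, 1995.

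\bibitem{Chan} H. P. Chan, ``Optimal sequential detection in multi-stream data,'' \emph{Ann. Statist.}, vol. 45, 2017.

\bibitem{GKX} T. Gong, A. Kipnis, and Y. Xie, ``Higher-criticism for sparse multi-stream change-point detection,'' arXiv:2409.15597, 2024.

\bibitem{DJ} D. Donoho and J. Jin, ``Higher criticism for detecting sparse heterogeneous mixtures,'' \emph{Ann. Statist.}, vol. 32, 2004.

\bibitem{CW} T. T. Cai and Y. Wu, ``Optimal detection for sparse mixtures,'' arXiv:1211.2265, 2012.

\bibitem{Kotekal} S. Kotekal, ``Statistical limits of sparse mixture detection,'' arXiv:2104.02507, 2021.

\bibitem{Lai98} T. L. Lai, ``Information bounds and quick detection of parameter changes in stochastic systems,'' \emph{IEEE Trans. Inf. Theory}, vol. 44, 1998.

\bibitem{Fan} K. Fan, ``Minimax theorems,'' \emph{Proc. Nat. Acad. Sci. USA}, vol. 39, 1953.

\end{thebibliography}

\end{document}
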